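# Priced Block Sparse Spectral Optimization: Independent Rounding, Global Guarantees, and a Sharp Poisson Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block threshold-and-polar methods fit several sparse components under an orthogonality constraint on the scores. Their convergence theory gives critical points but does not compare them with the optimum, even when the supports are fixed. We bound the global cost of coupling the components by the constant
$$
\kappa=\mathbb E\sqrt{\operatorname{Poisson}(1)}=0.7731\ldots .
$$
The main tool is a sharp nuclear-norm inequality for independent random matrices. It shows that a polar step remains an ascent step, in expectation, when it starts from $\kappa$ times a matrix whose columns are independent and orthonormal only on average. This reduces the block problem, for arbitrary convex component objectives, to one-component problems with a quadratic price. Under cardinality or support constraints the approximation ratio is $\kappa$ for sums of responses and $\kappa^2=0.5978\ldots$ for sums of their squares. For soft thresholding the same factors hold against the optimum at threshold $\gamma/\kappa$. No statistical model, margin, eigengap, or rank condition is needed. The guarantees persist when several batches of observations share the loadings, and for that class both constants are optimal: exceeding either is NP-hard, even with one variable per component.

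## 1 Introduction

The block generalized power method of Journée et al. [15] alternates between thresholding the loadings and orthonormalizing the scores. Solari [20] showed that its usual formulation contains two different estimators. A-SUM adds the thresholded responses of the components, and A-SQ adds their squares. That paper proves convergence of a safeguarded A-SQ iteration to a critical point and analyzes the iteration after the supports settle. It gives no global guarantee, either for selection or for the refit on component-specific supports.

There are two obstacles to such a guarantee. One sparse component is already NP-hard to optimize. In addition, the components compete for score directions. The second obstacle is the reason for having a block method at all, and it remains when each component is easy on its own. We ask how much of the optimum this competition puts out of reach.

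Our method first relaxes orthogonality to a constraint on averages. Each component holds a probability distribution over score vectors, and a matrix of prices keeps the sum of their second moments near or below the identity. The components then sample independently, and one polar step restores orthogonality.

If all score vectors are coordinate axes, the loss comes from collisions. An axis chosen $N$ times contributes $\sqrt N$, and $N$ is approximately Poisson with mean one. We prove that no arrangement of directions, weights, and penalties is worse than this example.

**Contributions.**

1. We prove a nuclear-norm inequality for independent random matrices with the optimal constant $\kappa$ (Theorem 5.1). It extends the ascent property of the polar step to points that are feasible only on average (Theorem 5.3).
2. We reduce block optimization to priced one-component problems, with a global guarantee for arbitrary component-specific weights, thresholds, and supports (Theorem 5.4).
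3. For bounded sparsity and batches with shared loadings, we determine the approximation thresholds exactly. They are $\kappa$ for sums and $\kappa^2$ for sums of squares (Theorem 5.5).
4. For one data matrix and supports of any size, we obtain polynomial-time ratios $\kappa$ and $\kappa^2$ for the refit. We also transfer every approximation algorithm for one-component sparse PCA to the block problem at a loss of $\kappa^2$ (Section 7).

**Organization.** Section 2 reviews earlier work. Sections 3 and 4 give the model and the algorithm. Section 5 states the main results and Section 6 proves them, apart from the implementations of the one-component step, which are in Section 7. Section 8 describes what remains open.

## 2 Related Work

### 2.1 Sparse PCA with several components

Deflation extracts components one at a time [16]. Joint methods with guarantees include those for disjoint supports [2] and for overlapping supports [10]. They couple the loadings, whereas the model of [15, 20] couples the scores. Approximation of a single component is studied in [7]. Common loadings with separately constrained scores in each batch are standard in simultaneous component analysis [22].

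### 2.2 Rounding under orthogonality constraints

With fixed supports, the squared objective is a sum of heterogeneous quadratic forms [5]. Gilman, Burer, and Balzano [13] study its semidefinite relaxation and give conditions for exactness. Constant ratios for general convex quadratics on the Stiefel manifold follow from [9, 17]. When all components have the same squared norm as objective, Tomczak-Jaegermann's inequality for 2-summing norms [23] bounds the loss from averaging by a factor $1/2$. None of these worst-case ratios exceeds $1/2$.

Random sampling followed by a polar factor was used by Bandeira, Kennedy, and Singer [3]. Their samples are Gaussian. Ours have arbitrary distributions, because linear combinations of sparse loadings need not be sparse.

### 2.3 Submodular maximization and concave coverage

The nuclear norm is a submodular function of a set of columns [12, 19]. For explicit lists of candidate loadings, this gives the ratio $1-1/e=0.632\ldots$ for the sum objective by [6].

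Barman, Fawzi, and Fermé [4] identified Poisson constants as the exact thresholds for concave coverage. Their square-root case has the constant $\kappa$ and corresponds to our problem with coordinate vectors. What is new here is that the same constant holds for noncommuting data, relative to a tractable relaxation.

Our proof uses the Poisson-clock idea of [6]. Our hardness reduction uses Feige's partition gadget [11], with a weighted analysis that also handles squares. Corollary 5.2 is a matrix analogue of contention resolution [8].

## 3 Problem Formulation

### 3.1 Scores and batches

Let $A\in\mathbb R^{p\times n}$ have one column per variable. Its rows are divided into $d$ batches of sizes $p_1,\ldots,p_d\ge m$. A superscript $l$ denotes restriction to batch $l$. The scores $X=[x_1,\ldots,x_m]$ range over
$$
\mathcal M=\{X\in\mathbb R^{p\times m}:X^l\in\operatorname{St}(p_l,m)\text{ for all }l\},
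$$
where $\operatorname{St}(p,m)$ is the set of $p\times m$ matrices with orthonormal columns. The setting of [15, 20] is $d=1$. Put
$$
\mathbb B=\{x:\|x^l\|_2\le1\text{ for all }l\},\qquad
D(x)=\operatorname{Diag}\bigl(x^1(x^1)^\top,\ldots,x^d(x^d)^\top\bigr).
$$
Every $X\in\mathcal M$ has columns in $\mathbb B$ and satisfies $\sum_jD(x_j)\preceq I$.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, and $H_+$ for the positive part of a symmetric matrix $H$. The symbol $\operatorname{Polar}(V)$ denotes any maximizer of $\langle V,X\rangle$ over $\mathcal M$. It is computed by one SVD per batch, and the maximum is $\sum_l\|V^l\|_*$. All results hold for every rule for breaking ties.

### 3.2 Component objectives

We study
$$
\mathrm{OPT}=\max_{X\in\mathcal M}F(X),\qquad F(X)=\sum_{j=1}^m f_j(x_j),
$$
where each $f_j:\mathbb R^p\to\mathbb R$ is convex. Let $L_j$ bound the norms of its subgradients on $\mathbb B$, and let $L=(\sum_jL_j^2)^{1/2}>0$.

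Let $\mathcal S_\gamma$ be entrywise soft thresholding. Given a weight $\mu_j>0$, a nonempty set $S_j$ of admissible variables, and a budget $k_j\ge1$, define
$$
r_j(x)=\max\{\mu_jx^\top Az:\ \|z\|_2\le1,\ \operatorname{supp}z\subseteq S_j,\ \|z\|_0\le k_j\}.
$$

| Model | $f_j(x)$ | $F(\kappa X)$ |
|---|---|---|
| A-SUM | $\Vert\mathcal S_{\gamma_j}(\mu_jA^\top x)\Vert_2$ | $\kappa F_{\rm sum}^{\gamma/\kappa}(X)$ |
| A-SQ | $\Vert\mathcal S_{\gamma_j}(\mu_jA^\top x)\Vert_2^2$ | $\kappa^2F_{\rm sq}^{\gamma/\kappa}(X)$ |
| Constrained, $q\in\{1,2\}$ | $r_j(x)^q$ | $\kappa^qF(X)$ |

The superscript in the last column records the thresholds. The constrained model with $q=2$ contains the hard-threshold objective A-HT of [20]. With $q=1$ and $k_j=|S_j|$ it is the support-conditioned refit of that paper.

### 3.3 Local solutions can lose one half

**Proposition 3.1 (Two-component obstruction).** *In the constrained model with $d=1$ and $q=2$, exact deflation can return a strict local maximizer whose value is arbitrarily close to $\mathrm{OPT}/2$.*

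*Proof.* Take $A=\operatorname{Diag}(1+\varepsilon,1)$, $k_1=k_2=1$, $S_1=\{1,2\}$, $S_2=\{1\}$, and $\mu=(1,(1+\varepsilon)^{-1})$. On the rotation by angle $\phi$,
$$
F=\max\{(1+\varepsilon)^2\cos^2\phi,\ \sin^2\phi\}+\sin^2\phi .
$$
Deflation chooses $x_1=\pm e_1$. The angle $\phi=0$ is a strict local maximizer with value $(1+\varepsilon)^2$, while $\phi=\pi/2$ gives $2$. ∎

## 4 Algorithms

### 4.1 The priced one-component problem

For a block-diagonal price matrix $Y\succeq0$, component $j$ solves
$$
\max_{x\in\mathbb B}\ f_j(\kappa x)-\langle Y,D(x)\rangle. \tag{1}
$$
For $d=1$ the price is $x^\top Yx$. Let $0<\theta\le1$ and $\zeta\ge0$. We call $x\in\mathbb B$ a *$(\theta,\zeta)$-response* if
$$
f_j(\kappa x)-\langle Y,D(x)\rangle\ \ge\ \theta f_j(\kappa y)-\langle Y,D(y)\rangle-\zeta
\qquad\text{for all }y\in\mathbb B .
$$
An exact solution of (1) is a $(1,0)$-response.

### 4.2 Pricing followed by one polar step

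**Algorithm 1.** The input is a number of rounds $T$. Set $K_0=0$ and $\rho=L\sqrt T/(4m\sqrt d)$.

1. For $t=1,\ldots,T$:
   - Set $Y_t=\rho(K_{t-1}-I)_+$.
   - Compute a response $x_{j,t}$ to $Y_t$ for each $j$.
   - Set $K_t=(1-\eta_t)K_{t-1}+\eta_t\sum_jD(x_{j,t})$, where $\eta_t=2/(t+1)$.
2. Independently for each $j$, draw a round $t$ with probability $2t/(T(T+1))$ and set $x_j=x_{j,t}$.
3. Choose $v_j\in\partial f_j(\kappa x_j)$ and return $U=\operatorname{Polar}([v_1,\ldots,v_m])$.

Step 1 is the Frank–Wolfe method [14] for a penalized relaxation. Step 3 is one ordinary full-polar step from $\kappa[x_1,\ldots,x_m]$. The loadings are recovered from $U$ by thresholding. Any monotone local method can then be started at $U$ without weakening the guarantees below.

## 5 Theory

### 5.1 The matrix inequality

For $\tau>0$ let $N_\tau$ be Poisson with mean $\tau$, and put $\kappa_\tau=\mathbb E\sqrt{N_\tau}/\tau$. Thus $\kappa_1=\kappa$.

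**Theorem 5.1 (Sharp Poisson bound).** *Let $(V_j,X_j)$, $1\le j\le m$, be independent pairs of bounded random matrices, with $V_j,X_j\in\mathbb R^{p\times b_j}$. Suppose that*
$$
\|X_j\|\le1\ \text{almost surely},\qquad \sum_j\mathbb E\,X_jX_j^\top\preceq\tau I .
$$
*Then*
$$
\mathbb E\,\bigl\|[V_1,\ldots,V_m]\bigr\|_*\ \ge\ \kappa_\tau\Bigl\|\sum_j\mathbb E\,V_jX_j^\top\Bigr\|_*
\ \ge\ \kappa_\tau\sum_j\mathbb E\langle V_j,X_j\rangle. \tag{2}
$$
*For every $\tau$ the constant is the best possible, even when all $b_j=1$.*

No relation between $V_j$ and $X_j$ is assumed. This allows $V_j$ to be a thresholded, and hence nonlinear, function of $X_j$. The dual statement does not involve an objective at all.

**Corollary 5.2 (Orthogonalization in conditional mean).** *Let $m\le p$. Let $x_1,\ldots,x_m$ be independent, finitely supported random vectors in the unit ball of $\mathbb R^p$ with $\sum_j\mathbb E\,x_jx_j^\top\preceq I$. They can be coupled with random orthonormal vectors $u_1,\ldots,u_m$ so that*
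$$
\mathbb E[u_j\mid x_j]=\kappa x_j\qquad\text{for every }j.
$$

### 5.2 Global guarantees

**Theorem 5.3 (Polar ascent from average feasibility).** *Let $X$ have independent, finitely supported columns $x_j\in\mathbb B$, and put $K=\sum_j\mathbb E\,D(x_j)$. Choose $v_j\in\partial f_j(\kappa x_j)$ as a function of $x_j$, and let $U=\operatorname{Polar}([v_1,\ldots,v_m])$. Then*
$$
\mathbb E\,F(U)\ \ge\ \mathbb E\,F(\kappa X)-\tfrac L2\|(K-I)_+\|_F .
$$

**Theorem 5.4 (Reduction to one component).** *With $(\theta,\zeta)$-responses, Algorithm 1 returns $U\in\mathcal M$ such that*
$$
\mathbb E\,F(U)\ \ge\ \theta\max_{X\in\mathcal M}F(\kappa X)-2Lm\sqrt{d/T}-m\zeta. \tag{3}
$$

In particular, with exact responses and $\varepsilon_T=2Lm\sqrt{d/T}$, the algorithm applied to A-SUM or A-SQ gives, respectively,
$$
\mathbb E\,F^\gamma_{\rm sum}(U)\ge\kappa\max_{\mathcal M}F^{\gamma/\kappa}_{\rm sum}-\varepsilon_T,
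\qquad
\mathbb E\,F^\gamma_{\rm sq}(U)\ge\kappa^2\max_{\mathcal M}F^{\gamma/\kappa}_{\rm sq}-\varepsilon_T .
$$

### 5.3 Optimality of the constants

**Theorem 5.5 (Exact approximation thresholds).** *Fix $q\in\{1,2\}$, $k\ge1$, and $\varepsilon>0$. Consider the constrained model with rational data and budgets $k_j\le k$.*

1. *A randomized polynomial-time algorithm returns $U\in\mathcal M$ with $\mathbb E\,F(U)\ge(\kappa^q-\varepsilon)\mathrm{OPT}$.*
2. *It is NP-hard to approximate $\mathrm{OPT}$ within the factor $\kappa^q+\varepsilon$. This holds for $0/1$ data, $k_j=\mu_j=1$, and a number of batches depending only on $\varepsilon$.*

Since $F(U)\le\mathrm{OPT}$, the best of $O(\varepsilon^{-1}\log(1/\delta))$ independent roundings has value at least $(\kappa^q-2\varepsilon)\mathrm{OPT}$ with probability at least $1-\delta$.

## 6 Proofs and Extended Analysis

### 6.1 Adding columns and releasing directions

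For $M\succeq0$ let $\Phi(M)=\operatorname{tr}M^{1/2}$, so that $\|V\|_*=\Phi(VV^\top)$. Define
$$
\begin{aligned}
\Delta_M(V)&=\Phi(M+VV^\top)-\Phi(M),\\
\Lambda_M(U)&=\Phi(M)-\Phi\bigl(M^{1/2}(I-UU^\top)M^{1/2}\bigr)\qquad(\|U\|\le1).
\end{aligned}
$$
The first quantity is the gain from adding the columns $V$. The second is the loss to the existing columns when they release the score directions $U$.

The identity $\sqrt a=\pi^{-1}\int_0^\infty\log(1+a/s^2)\,ds$ and the matrix determinant lemma give
$$
\Delta_M(V)=\frac1\pi\int_0^\infty\log\det\bigl(I+V^\top(s^2I+M)^{-1}V\bigr)\,ds, \tag{4}
$$
$$
\Lambda_M(U)=-\frac1\pi\int_0^\infty\log\det\bigl(I-U^\top H_sU\bigr)\,ds,
\qquad H_s=M(s^2I+M)^{-1}. \tag{5}
$$
By (4), $\Delta_M(V)$ is nonincreasing in $M$ for the semidefinite order. Telescoping gives the known submodularity bound
$$
\Phi\Bigl(M+\sum_iV_iV_i^\top\Bigr)\le\Phi(M)+\sum_i\Delta_M(V_i). \tag{6}
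$$

**Lemma 6.1 (Conjugacy).** *For every $M\succeq0$ and every $V$,*
$$
\Delta_M(V)=\max_{\|U\|\le1}\{\langle V,U\rangle-\Lambda_M(U)\}.
$$

*Proof.* Duality of the nuclear and operator norms gives
$$
\Phi(M+VV^\top)=\|[M^{1/2},V]\|_*
=\max\{\langle M^{1/2},U_0\rangle+\langle V,U\rangle:\ U_0U_0^\top+UU^\top\preceq I\}.
$$
Fix $U$ with $\|U\|\le1$. The feasible $U_0$ are the matrices $(I-UU^\top)^{1/2}E$ with $\|E\|\le1$. The maximum of the first term is therefore
$$
\|(I-UU^\top)^{1/2}M^{1/2}\|_*=\Phi(M)-\Lambda_M(U).\qquad ∎
$$

In the next two statements, $\lambda$ is a finite measure on bounded pairs $(V,X)$ of matrices. The two matrices in a pair have $p$ rows and the same number of columns. We assume
$$
\|X\|\le1\quad\lambda\text{-almost everywhere},\qquad \int XX^\top d\lambda\preceq I. \tag{7}
$$

**Lemma 6.2 (Averaged release).** *For every $M\succeq0$ and every $p\times p$ matrix $C$ with $\|C\|\le1$,*
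$$
\int\Lambda_M(CX)\,d\lambda\le\Lambda_M(C).
$$

*Proof.* Fix $s>0$ and let $G=C^\top H_sC$, so that $0\preceq G\prec I$. The function $\psi(a)=-\log(1-a)$ is convex and nonnegative on $[0,1)$, and $\psi(0)=0$. Jensen's inequality in an eigenbasis of $G$ gives
$$
\psi(\xi^\top G\xi)\le\xi^\top\psi(G)\xi\qquad\text{whenever }\|\xi\|_2\le1.
$$
Apply this to $\xi=Xe_i$, where $(e_i)$ is an orthonormal eigenbasis of $X^\top GX$, and sum over $i$. We obtain
$$
-\log\det(I-X^\top GX)\le\langle\psi(G),XX^\top\rangle .
$$
Since $\psi(G)\succeq0$, condition (7) bounds the $\lambda$-integral of the right side by $\operatorname{tr}\psi(G)=-\log\det(I-G)$. Integrate over $s$ and use (5). ∎

**Proposition 6.3 (One-step comparison).** *Let $B=\int VX^\top d\lambda$. For every $M\succeq0$,*
$$
\int\Delta_M(V)\,d\lambda\ \ge\ \Delta_M(B).
$$

*Proof.* Let $C$ attain the maximum in Lemma 6.1 for $B$. For each pair $(V,X)$, the matrix $CX$ is admissible in the same lemma for $V$. Hence
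$$
\int\Delta_M(V)\,d\lambda
\ \ge\ \int\langle V,CX\rangle\,d\lambda-\int\Lambda_M(CX)\,d\lambda
\ \ge\ \langle B,C\rangle-\Lambda_M(C)=\Delta_M(B),
$$
where the second inequality is Lemma 6.2. ∎

If $V=BX$, Jensen's inequality can be applied directly to (4). Thresholding destroys that linear relation. Passing to the conjugate restores it, because we are free to choose the test matrix $CX$ linear in $X$.

### 6.2 Poisson interpolation

*Proof of Theorem 5.1.* Let $\lambda$ be $1/\tau$ times the sum of the laws of the pairs $(V_j,X_j)$. It satisfies (7), and
$$
B=\int VX^\top d\lambda=\frac1\tau\sum_j\mathbb E\,V_jX_j^\top .
$$
Let $W_s$ be the sum of $VV^\top$ over a Poisson point process with intensity $s\lambda$. In $W_\tau$, each index $j$ contributes a Poisson(1) number of independent copies of $V_jV_j^\top$.

*Step 1: passing to Poisson counts.* Fix $j$ and condition on the sum $M$ of all other terms. By (6), a Poisson(1) number of independent copies of $V_jV_j^\top$ raises $\Phi(M)$ by at most $\mathbb E\,\Delta_M(V_j)$ in expectation. This is exactly the expected increase from one copy. Making the replacement for each $j$ in turn gives
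$$
\mathbb E\,\|[V_1,\ldots,V_m]\|_*\ge\mathbb E\,\Phi(W_\tau). \tag{8}
$$

*Step 2: interpolation.* Take $N_t$ independent of $W_s$ and define
$$
g(s,t)=\mathbb E\,\Phi(W_s+N_tBB^\top),\qquad s,t\ge0.
$$
Condition on the two Poisson counts. The conditional expectations grow at most linearly in the counts, so the resulting series may be differentiated term by term. With $M=W_s+N_tBB^\top$,
$$
\partial_sg=\mathbb E\int\Delta_M(V)\,d\lambda,\qquad \partial_tg=\mathbb E\,\Delta_M(B).
$$
Proposition 6.3 shows that $s\mapsto g(s,\tau-s)$ is nondecreasing. Therefore
$$
\mathbb E\,\Phi(W_\tau)=g(\tau,0)\ge g(0,\tau)=\mathbb E\sqrt{N_\tau}\,\|B\|_* .
$$
With (8), this is the first inequality in (2). The second follows from $\operatorname{tr}B\le\|B\|_*$.

*Step 3: sharpness.* Let $m=\lfloor\tau p\rfloor$, and let $V_j=X_j$ be uniform on the coordinate vectors of $\mathbb R^p$. Then $\sum_j\mathbb E\,V_jX_j^\top=(m/p)I$ has trace and nuclear norm $m$. The left side of (2) is $p\,\mathbb E\sqrt{\operatorname{Binomial}(m,1/p)}$. Its ratio to $m$ tends to $\kappa_\tau$ as $p\to\infty$. ∎

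*Proof of Corollary 5.2.* Consider the finite-dimensional space of families $(v_j(x_j))_j$, with inner product $\sum_j\mathbb E\langle v_j,v_j'\rangle$. The families $(\mathbb E[u_j\mid x_j])_j$ arising from couplings with an orthonormal frame form a compact convex set. Its support function at $(v_j)_j$ is $\mathbb E\|[v_1,\ldots,v_m]\|_*$, attained by taking a polar factor. By (2), no hyperplane strictly separates $(\kappa x_j)_j$ from this set. ∎

### 6.3 The polar step

*Proof of Theorem 5.3.* Let $R=(K-I)_+$ and $\tilde x_j=(I+R)^{-1/2}x_j$. Since $R$ is block diagonal and commutes with $K$, we have $\tilde x_j\in\mathbb B$ and $\sum_j\mathbb E\,D(\tilde x_j)\preceq I$. If $a_i$ are the eigenvalues of $K$, then
$$
\sum_j\mathbb E\|x_j-\tilde x_j\|_2^2=\sum_{a_i>1}(\sqrt{a_i}-1)^2\le\tfrac14\|R\|_F^2 .
$$
Apply Theorem 5.1 with $\tau=1$ to the pairs $(v_j^l,\tilde x_j^l)$ in each batch. Summing over batches and using Cauchy–Schwarz gives
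$$
\mathbb E\sum_j\langle v_j,u_j\rangle
\ \ge\ \kappa\sum_j\mathbb E\langle v_j,\tilde x_j\rangle
\ \ge\ \sum_j\mathbb E\langle v_j,\kappa x_j\rangle-\tfrac L2\|R\|_F .
$$
The claim now follows from the subgradient inequalities $f_j(u_j)\ge f_j(\kappa x_j)+\langle v_j,u_j-\kappa x_j\rangle$. ∎

### 6.4 The price iteration

*Proof of Theorem 5.4.* Let $P(K)=\frac\rho2\|(K-I)_+\|_F^2$. This is $\rho/2$ times the squared distance to the convex set $\{K\preceq I\}$. It is convex, its gradient is $\rho$-Lipschitz, and $\nabla P(K_{t-1})=Y_t$.

Write $\hat K_t=\sum_jD(x_{j,t})$ and $\hat a_t=\sum_jf_j(\kappa x_{j,t})$. Starting from $a_0=0$, put
$$
a_t=(1-\eta_t)a_{t-1}+\eta_t\hat a_t,\qquad J_t=a_t-P(K_t).
$$
Each diagonal block of $\hat K_t$ and of $K_{t-1}$ is positive semidefinite with trace at most $m$. Hence $\|\hat K_t-K_{t-1}\|_F^2\le2dm^2$, and
$$
J_t\ge J_{t-1}+\eta_t\bigl(\hat a_t-a_{t-1}-\langle Y_t,\hat K_t-K_{t-1}\rangle\bigr)-\rho dm^2\eta_t^2. \tag{9}
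$$

Fix $X^*\in\mathcal M$. Put $K^*=\sum_jD(x_j^*)$ and $a^*=\theta F(\kappa X^*)-m\zeta$. The response condition gives
$$
\hat a_t-\langle Y_t,\hat K_t\rangle\ge a^*-\langle Y_t,K^*\rangle .
$$
Since $P(K^*)=0$, convexity gives $\langle Y_t,K_{t-1}-K^*\rangle\ge P(K_{t-1})$. The bracket in (9) is therefore at least $a^*-J_{t-1}$. It follows that
$$
t(t+1)(a^*-J_t)\le t(t-1)(a^*-J_{t-1})+4\rho dm^2,
$$
and summing yields $J_T\ge a^*-4\rho dm^2/T$.

The probabilities in Step 2 of the algorithm are the weights of the rounds in $a_T$ and $K_T$. Theorem 5.3 thus gives
$$
\mathbb E\,F(U)\ge a_T-\tfrac L2\|(K_T-I)_+\|_F
\ge J_T-\frac{L^2}{8\rho}
\ge a^*-\frac{4\rho dm^2}{T}-\frac{L^2}{8\rho}.
$$
For the stated $\rho$, the two error terms add up to $\frac32Lm\sqrt{d/T}$. ∎

### 6.5 Hardness

A Label Cover instance consists of a simple bipartite graph with left vertices $\{1,\ldots,m\}$ and right vertices $\mathcal W$, together with a map $\pi_{jw}:\Sigma\to\Sigma'$ on each edge. Labels $a_j\in\Sigma$ and $b_w\in\Sigma'$ satisfy the edge $jw$ if $\pi_{jw}(a_j)=b_w$. We use the following consequence of the PCP and parallel repetition theorems [1, 11, 18].

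> For every $\delta>0$ there are finite alphabets $\Sigma,\Sigma'$ and integers $g,h$ with the following property. On graphs with all left degrees $g$ and all right degrees $h$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a fraction $\delta$ can be satisfied.

*Proof of Theorem 5.5(2).*

*Construction.* Number the neighbors of each $w\in\mathcal W$ from $1$ to $h$. The variables are the pairs $(j,a)$ with $a\in\Sigma$. Component $j$ has $S_j=\{j\}\times\Sigma$ and $k_j=\mu_j=1$.

There is one row for each pair $(w,\omega)$, where $\omega:\Sigma'\to\{1,\ldots,h\}$ is a function. Its entry in column $(j,a)$ is one if, for some $i$, the vertex $j$ is the $i$th neighbor of $w$ and $\omega(\pi_{jw}(a))=i$. All other entries are zero. Each column contains $Q=gh^{|\Sigma'|-1}$ ones, and there are $|\mathcal W|h^{|\Sigma'|}=mQ$ rows.

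Color $\mathcal W$ greedily with $gh$ colors so that vertices with a common neighbor receive different colors. Form one batch for each color and each $\omega$, and append $m$ zero rows to every batch. The number of batches depends only on $\delta$. Each column has at most one nonzero entry in each batch.

*Completeness.* Suppose that labels $a_j,b_w$ satisfy all edges. Row $(w,\omega)$ then meets exactly one of the columns $(j,a_j)$, namely the one belonging to neighbor number $\omega(b_w)$.

Let $x_j^l$ be the restriction of column $(j,a_j)$ to batch $l$ if that restriction is nonzero. Otherwise let it be the coordinate vector of the $j$th appended row. Then $X\in\mathcal M$ and $r_j(x_j)\ge Q$ for all $j$. Hence $\mathrm{OPT}\ge mQ^q$.

*Soundness.* Suppose that at most a fraction $\delta$ of the edges can be satisfied. Take any $X\in\mathcal M$. Write $s_j=r_j(x_j)$, and let $(j,a_j)$ be a variable attaining this value. Let $\mathcal J(w,\omega)$ be the set of $j$ for which column $(j,a_j)$ has a one in row $(w,\omega)$. Every row of $X$ has norm at most one, so Cauchy–Schwarz in each row gives
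$$
\|s\|_2^2=\sum_js_jr_j(x_j)\le\sum_{w,\omega}\Bigl(\sum_{j\in\mathcal J(w,\omega)}s_j^2\Bigr)^{1/2}. \tag{10}
$$

Fix $w$ and group its neighbors by the value $b=\pi_{jw}(a_j)$. Let $p_b$ be the fraction in group $b$. Put
$$
\delta_w=\max_bp_b,\qquad \sigma_w^2=\frac1h\sum_{j\sim w}s_j^2 .
$$
For uniform $\omega$, the groups contribute independently to $\mathcal J(w,\omega)$. Group $b$ contributes one uniformly chosen member with probability $p_b$, and nothing otherwise.

Replace this contribution by a Poisson($p_b$) number of independent uniform members. The Bernoulli and Poisson laws with mean $p_b$ have total variation distance at most $p_b^2$. The two experiments can therefore be coupled so that they differ with probability at most $\sum_bp_b^2\le\delta_w$.

The new experiment draws a Poisson(1) number of independent uniform neighbors of $w$. By Jensen's inequality conditional on that number, its expected square root is at most $\kappa\sigma_w$. In the original experiment the expected sum under the root is $\sigma_w^2$. Cauchy–Schwarz on the event that the experiments differ now gives
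$$
\mathbb E_\omega\Bigl(\sum_{j\in\mathcal J(w,\omega)}s_j^2\Bigr)^{1/2}\le(\kappa+\sqrt{\delta_w})\,\sigma_w .
$$

Labeling each $w$ by its largest group shows that the average of $\delta_w$ is at most $\delta$. By regularity, the average of $\sigma_w^2$ is $\|s\|_2^2/m$. Substituting in (10) and applying Cauchy–Schwarz over $w$ gives
$$
\|s\|_2\le(\kappa+\sqrt\delta)\,Q\sqrt m .
$$
Thus $F(X)=\sum_js_j^q\le(\kappa+\sqrt\delta)^q\,mQ^q$ for $q=1,2$. It remains to choose $\delta$ with $(\kappa+\sqrt\delta)^q<\kappa^q+\varepsilon$. ∎

## 7 Algorithmic Variants and Polynomial-Time Special Cases

This section concerns the constrained model. Let $\beta_j=\mu_j\|A_{S_j}\|_F$. We may take $L_j=\beta_j$ for $q=1$ and $L_j=2\sqrt d\,\beta_j^2$ for $q=2$. Aligning $x_j$ in each batch with the longest admissible column shows that $\mathrm{OPT}\ge(\beta_j/\sqrt n)^q$. Hence
$$
L\le2n\sqrt{dm}\ \mathrm{OPT}.
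$$
The error in (3) is therefore at most $\varepsilon\,\mathrm{OPT}$ for values of $T$ and $L/\zeta$ polynomial in $n,m,d,1/\varepsilon$. Subgradients are obtained by keeping the $k_j$ admissible correlations of largest magnitude. It remains to compute responses.

### 7.1 Bounded sparsity

*Proof of Theorem 5.5(1).* For $q=1$, the function $f_j(\kappa x)$ is the maximum of $\kappa\mu_jx^\top Az$ over admissible $z$. For $q=2$ and $x\in\mathbb B$, it is the maximum of $2s\kappa\mu_jx^\top Az-s^2$ over admissible $z$ and $0\le s\le\sqrt d\,\beta_j$.

There are $O(n^k)$ supports. On each, a grid of polynomial size in the at most $k+1$ parameters approximates this maximum to within $\zeta/2$, uniformly on $\mathbb B$. For each grid point, (1) becomes the maximization of a concave quadratic over a product of balls. This can be solved to within $\zeta/2$ in polynomial time. The best result is a $(1,\zeta)$-response, and Theorem 5.4 applies. ∎

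### 7.2 Arbitrary sparsity from an ordinary sparse PCA routine

**Corollary 7.1 (Transfer of approximation ratios).** *Let $d=1$ and $q=2$. Suppose that a routine returns a $\theta$-approximate maximizer of $z^\top Cz$ over admissible loadings, for every $C\succeq0$. Then polynomially many calls give $\mathbb E\,F(U)\ge(\theta\kappa^2-\varepsilon)\mathrm{OPT}$, for any weights and budgets.*

*Proof.* Fix $j$ and $Y$, and let
$$
\nu^*=\max_{\|y\|_2\le1}\{\theta f_j(\kappa y)-y^\top Yy\}\in[0,\beta_j^2].
$$
For $\nu>0$ and $v=\kappa\mu_jAz$,
$$
\lambda_{\max}(vv^\top-Y)>\nu\quad\Longleftrightarrow\quad v^\top(Y+\nu I)^{-1}v>1. \tag{11}
$$
Call the routine on $C=A^\top(Y+\nu I)^{-1}A$ and test (11) for its output. If the test succeeds, a leading unit eigenvector of $vv^\top-Y$ has value greater than $\nu$ in (1).

If $\nu<\nu^*$, some admissible loading has $\theta\,v^\top(Y+\nu I)^{-1}v>1$, so the test succeeds. A failure thus certifies $\nu\ge\nu^*$. Bisection on $[0,\beta_j^2]$, starting with the response $x=0$, yields a $(\theta,\zeta)$-response. ∎

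For example, the polynomial-time ratios of [7] extend to any number of components with a loss of only the constant factor $\kappa^2$.

### 7.3 Refitting on component-specific supports

**Corollary 7.2 (Global refit guarantee).** *Let $d=1$ and $k_j=|S_j|$, with supports of any size. For $q\in\{1,2\}$, a randomized polynomial-time algorithm achieves the ratio $\kappa^q-\varepsilon$ in expectation. Moreover, for all $C_1,\ldots,C_m\succeq0$,*
$$
\max_{X\in\operatorname{St}(p,m)}\sum_jx_j^\top C_jx_j
\ \ge\ \kappa^2\max\Bigl\{\sum_j\langle C_j,P_j\rangle:\ P_j\succeq0,\ \operatorname{tr}P_j=1,\ \sum_jP_j\preceq I\Bigr\}. \tag{12}
$$

*Proof.* Here $r_j(x)^2=x^\top Cx$ with $C=\mu_j^2A_{S_j}A_{S_j}^\top$. For $q=2$, problem (1) is an eigenvalue problem.

For $q=1$, maximize the concave function $\kappa\sqrt{\langle C,P\rangle}-\langle Y,P\rangle$ over $P\succeq0$ with $\operatorname{tr}P\le1$. This relaxes (1). If the solution is zero, return $x=0$. Otherwise the rank-one decomposition of Sturm and Zhang [21] writes $P=\sum_iy_iy_i^\top$ in polynomial time, with every nonzero $y_i$ satisfying
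$$
\frac{y_i^\top Cy_i}{\|y_i\|_2^2}=\frac{\langle C,P\rangle}{\operatorname{tr}P}.
$$
Rescale these vectors to squared norm $\operatorname{tr}P$. Each rescaled vector $x$ has $x^\top Cx=\langle C,P\rangle$, and $P$ is a convex combination of the matrices $xx^\top$. One of them has $x^\top Yx\le\langle Y,P\rangle$ and is the required response. Theorem 5.4 gives the first assertion.

For (12), let $x_j$ be a random unit eigenvector of $P_j$, drawn with probability equal to its eigenvalue, independently over $j$. Apply Theorem 5.3 with $f_j(x)=x^\top C_jx$. ∎

The program on the right of (12) is the relaxation of [13].

## 8 Limitations

The constant in Theorem 5.1 is optimal for a single matrix, but the hardness result needs a number of batches that grows as $\varepsilon\to0$. We have not determined the best approximation ratio for $d=1$. There, dependent sampling can avoid the collisions of the extremal example. The hard instances also use component-specific sets of admissible variables.

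For unbounded sparsity and for soft thresholding, Theorem 5.4 is a reduction to problem (1), which may itself be hard. A local solution of (1) need not satisfy the response condition. The soft-threshold guarantees compare with the optimum at $\gamma/\kappa$ and do not give a multiplicative ratio at the same threshold. All guarantees concern objective values and do not assert recovery of a planted support.

## 9 Conclusion

Score orthogonality can be enforced on average through prices and then restored by one polar step. For every choice of convex component objectives, this costs no more than shrinking the scores by $\kappa$. Sums of responses lose at most the factor $\kappa$, and sums of squared responses at most $\kappa^2$. When batches share their loadings, no randomized polynomial-time method improves either factor by a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
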